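# When can the jump coefficient of a diffusion with jumps be estimated on a bounded time interval?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a one-dimensional jump diffusion with a continuous positive jump coefficient ξ and Lévy measure ν. One trajectory is observed at times $0,1/n,\dots,1$, so the horizon does not grow. We construct an estimator that requires no knowledge of ν, of the drift or of the diffusion coefficient. It is consistent for ξ up to a multiplicative constant, uniformly on the range of the trajectory, whenever the tail of ν passes an integral test. Every ν with a positive Blumenthal–Getoor index passes it, however irregular. The test is sharp: if an infinite Lévy measure fails it, then some Lévy measure with an equivalent tail admits no consistent estimator, even from the whole path. For known ν, we give a necessary and sufficient condition, valid for every Lévy measure, for consistent estimation of all continuous ξ uniformly close to 1. Rates of convergence are not studied.

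**Keywords:** jump diffusions, nonparametric estimation, fixed horizon, Fisher information.
**Subject classification:** 62G05, 62M05, 60G51.

## 1 Introduction

Let $X$ be a real process that satisfies

$$dX_t=b_t\,dt+\sigma_t\,dW_t+\xi(X_{t-})\,dL_t,\qquad 0\le t\le 1, \tag{1}$$

where $W$ is a Brownian motion and $L$ is a Lévy process with no Gaussian part and with Lévy measure ν. The data are $X_0,X_{1/n},\dots,X_1$. The diffusion coefficient can be recovered from such data, whereas the drift in general cannot. We ask on which side the jump coefficient ξ falls.

Nonparametric estimators of the jump part usually rely on a growing horizon. This is the case in Bandi and Nguyen (2003), Park and Wang (2021) and Schmisser (2019). Our starting point is Schmisser (preprint), who treats an unknown ν of any index below 2. She notes that only the shape of ξ, that is, ξ up to a constant factor, is then identifiable. She estimates it from fourth powers of the increments, for a stationary mixing process with moments of all orders, observed over a horizon that tends to infinity.

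On a bounded interval, the positive results that we know assume that ν resembles a stable Lévy measure near zero. See Aït-Sahalia and Jacod (2009), Masuda (2019) and Bayraktar and Clément (2025). Mies (2021) estimates state-dependent jump characteristics under a similar assumption, with a growing horizon.

Infinitely many jumps are not always enough. The law of the gamma process is quasi-invariant under multiplication of its jumps (Tsilevich et al. (2001)). Von Renesse et al. (2008) extend this to Lévy densities equal to $c/z$ plus an integrable function, and Belomestny et al. (2022) accordingly work over long times. We know of no criterion that covers the Lévy measures outside these two families.

We give two criteria. Let $\ell(m)$ be the logarithm of the size above which $L$ has on average $m$ jumps per unit time.

- **Unknown ν.** A single estimator recovers the shape of every continuous positive ξ on the range of the path, provided that, for some $\kappa>1$,
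$$\int_1^\infty\frac{dm}{(1+\ell(m)-\ell(\kappa m))^2}=\infty .$$
This condition is necessary and sufficient for estimation to be possible under all Lévy measures whose tail is equivalent to that of ν (Theorems 3 and 5). When the number of jumps larger than $z$ grows like $\ln^\alpha(1/z)$, it reads $\alpha\ge2$.

- **Known ν.** All continuous ξ in some uniform neighbourhood of 1 can be estimated if and only if a Fisher information for scale remains infinite under every sufficiently small random perturbation of the jump sizes (Theorem 6). No assumption is made on ν.

The first estimator uses the identity $\ln|\Delta X_t|=\ln\xi(X_{t-})+\ln|\Delta L_t|$. On a short time window, the ordered logarithms of the jumps of $X$ are those of $L$, shifted by a nearly constant amount. We average them with weights learnt on a first window. Data-dependent averages of order statistics are classical (Sacks (1975)). Our weights, a rank divided by a squared quantile gap, are those that Wang and Gao (2026) use for the centre of a symmetric, shape-constrained density. Here ν has no shape constraint and may be purely atomic.

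The negative results follow the principle of Shepp (1965), that finite Fisher information makes shifts hard to detect. To reach irregular ν, we let ξ itself perturb the jump sizes, through random oscillations at infinitely many scales. The second criterion is a version of the least Fisher information of Huber (1981).

Section 2 gives the assumptions, Section 3 the results and Section 4 some examples. Section 5 contains the proofs.

**Notation.** We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$. We set $\Lambda=\ln\xi$ and $D_i=X_{i/n}-X_{(i-1)/n}$. The range $\mathcal R$ is the closure of $\{X_t:0\le t\le1\}$. The total variation distance is $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

## 2 Model and assumptions

The processes $W$ and $L$ are a Brownian motion and a Lévy process with respect to a filtration $(\mathscr F_t)$, and $X$ is càdlàg and adapted. The next assumption is in force throughout.

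**Assumption A1.**

a. *The processes $b$ and σ are predictable and locally bounded.*

b. *The function $\xi:\mathbb R\to(0,\infty)$ is continuous.*

This covers $b_t=b(X_{t-})$ and $\sigma_t=\sigma(X_{t-})$ with continuous functions $b$ and σ, as well as stochastic volatility and $\sigma=0$. We need neither moments nor ergodicity.

**Definition.** *A sequence of positive estimators $\hat\xi_n$ is* consistent *if $\sup_{\mathcal R}|\ln\hat\xi_n-\Lambda|\to0$ in probability. It is* shape-consistent *if*

$$\sup_{x\in\mathcal R}\left|\ln\frac{\hat\xi_n(x)}{\hat\xi_n(X_0)}-\ln\frac{\xi(x)}{\xi(X_0)}\right|\longrightarrow0\quad\text{in probability.}$$

For given coefficients, these properties are required for every weak solution of (1). Our estimators use only the discrete data. Our negative results also apply to *path estimators*, which may use all of $(X_t)_{0\le t\le1}$.

Define the tail of ν and, when ν is infinite, its logarithmic quantile function:

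$$N(z)=\nu(\{y:|y|\ge z\}),\qquad \ell(m)=\sup\{v:N(e^v)\ge m\},\quad m>0 .$$

The function ℓ is finite and nonincreasing, tends to $-\infty$, and satisfies

$$\nu(\ln|z|>\ell(m))\le m\le\nu(\ln|z|\ge\ell(m)). \tag{2}$$

**Assumption A2.** *The measure ν is infinite and, for some $\kappa>1$,*

$$\int_1^\infty F_\kappa(m)\,dm=\infty,\qquad\text{where } F_\kappa(m)=(1+\ell(m)-\ell(\kappa m))^{-2}.$$

A simple sufficient condition is

$$\int_{|z|<1/2}\frac{\nu(dz)}{\ln^2|z|}=\infty. \tag{3}$$

Indeed, $F_2(m)\ge(C+|\ell(2m)|)^{-2}$ for $m\ge1$, and the image of Lebesgue measure under ℓ is the image of ν under $\ln|\cdot|$.

The following lemma links increments and jumps for any ν. Let $J_i$ be the sum of the $\Delta X_t$ over the times $t\in((i-1)/n,i/n]$ at which $|\Delta L_t|>n^{-1/5}$.

**Lemma 1.** *With probability tending to 1, each sum $J_i$ has at most one term, and $\max_i|D_i-J_i|\le n^{-1/6}$.*

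## 3 Estimation of the jump coefficient

### 3.1 Time windows

For an integer $p$ with $2\le p\le\sqrt n$, set

$$\tau=\lfloor n/p\rfloor/n\in[1/(2p),1/p],\qquad I_j=((j-1)\tau,j\tau],\quad 1\le j\le p .$$

Let $\Lambda_j^-$ and $\Lambda_j^+$ be the infimum and the supremum of $\Lambda(X_{t-})$ over $I_j$. For $x\in\mathbb R$, let $j(x)$ be the first $j\ge2$ that minimises $\max\{|X_{i/n}-x|:i/n\in\overline{I_j}\}$. Given statistics $A_2,\dots,A_p$, we put

$$\hat\xi_n(x)=\exp A_{j(x)}. \tag{4}$$

**Lemma 2.** *Let $p=p_n$ and $c_n$ be possibly random. Suppose that, in probability, $p_n\to\infty$ and*

$$\max_{2\le j\le p_n}\operatorname{dist}\big(A_j-c_n,[\Lambda_j^-,\Lambda_j^+]\big)\to0 .$$

*Then (4) is shape-consistent. If $c_n=0$, it is consistent.*

### 3.2 Estimator for an unknown Lévy measure

For $r>0$, let $Y_j(r)$ be the $\lceil r\rceil$-th largest of the $|D_i|$ in the window $I_j$. It is 0 if the window contains too few increments. Consider the ranks $r_k=p^6(1+1/p)^k$, $k\ge0$. From the first window, compute

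$$\mathcal K=\{k\ge3:Y_1(r_{k+3})\ge n^{-1/8}\},\qquad\lambda_k=1+\ln\frac{Y_1(r_{k-2})}{Y_1(r_{k+3})},$$

$$S_p=\sum_{k\in\mathcal K}\frac{r_k}{\lambda_k^2},\qquad w_k=\frac{r_k}{\lambda_k^2S_p}.$$

On the other windows, compute

$$A_j=\sum_{k\in\mathcal K}w_k\,\frac{p}{r_k}\int_{r_k}^{r_{k+1}}\ln Y_j(r)\,dr. \tag{5}$$

The statistic $S_p$ measures the information available in one window. Let $\hat p$ be the largest $p\le\sqrt n$ such that $S_p\ge p^8$. The estimator is defined by (4) and (5) with $p=\hat p$. If there is no such $p$, or if some $A_j$ is infinite, we set $\hat\xi_n=1$.

**Theorem 3.** *Under Assumptions A1 and A2, this estimator is shape-consistent.*

The exponents in the construction are chosen for convenience.

### 3.3 Sharpness of the integral test

Let μ be the image of ν under $z\mapsto(\operatorname{sign}z,\ln|z|)$. It is a measure on $E=\{-,+\}\times\mathbb R$. Translations, convolutions and derivatives act on the second coordinate $v$, and we often omit the sign.

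**Definition.** *A measure on $E$ is* flat *if it has a density $f^2$ with $0\le f=f_1+f_2$, where $f_1$ is locally absolutely continuous and $f_1',f_2\in L^2(E)$.*

Fix a smooth function $s:\mathbb R\to[0,1/2]$ with $s(0)=0$ and $s(x)=1/2$ for $|x|\ge0.01$. The *reference model* is (1) with $b=0$, $\sigma=1$ and $X_0=0$. For $\xi=1$ and for $\xi=e^s$, it has a unique strong solution.

**Proposition 4.** *Consider the reference model, with the law of $L$ known.*

a. *If μ is flat, no path estimator is shape-consistent for both $\xi=1$ and $\xi=e^s$.*

b. *Suppose that $\mu*\rho$ is flat for probability measures ρ carried by arbitrarily small neighbourhoods of 0. Then, for every $\eta>0$, no path estimator is shape-consistent for all continuous ξ with $|\ln\xi|\le\eta$.*

Let $\mathcal T(\nu)$ be the set of Lévy measures whose tail $\tilde N$ satisfies $\tilde N(z)/N(z)\to1$ as $z\to0$.

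**Theorem 5.** *For an infinite Lévy measure ν, the following are equivalent.*

(i) *ν satisfies A2.*

(ii) *One estimator, based on the discrete data, is shape-consistent for all Lévy measures in $\mathcal T(\nu)$ and all coefficients that satisfy A1.*

(iii) *For each Lévy measure in $\mathcal T(\nu)$, some path estimator, which may depend on it, is shape-consistent in the reference model for $\xi=1$ and $\xi=e^s$.*

Thus, over a class $\mathcal T(\nu)$, the estimator of Theorem 3 is shape-consistent whenever this is achievable with a known Lévy measure, smooth coefficients and a continuous record.

### 3.4 Known Lévy measure

For a locally finite measure $m$ on $E$, put $\Phi(m)=4\int(f')^2$ if $m$ has a density $f^2$ with $f\ge0$ locally absolutely continuous. Otherwise put $\Phi(m)=\infty$. Then $\Phi(\mu)$ is the Fisher information for scale carried by the jumps of $L$ on $[0,1]$. Its blurred version is

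$$\Phi_\eta(\nu)=\inf\{\Phi(\mu*\rho):\rho\text{ a probability measure on }[-\eta,\eta]\}.$$

**Theorem 6.** *Let ν be any Lévy measure.*

a. *Suppose that $\Phi_\eta(\nu)=\infty$ for some $\eta>0$. Then an estimator built from ν, η and the discrete data is consistent for all coefficients that satisfy A1 and $|\ln\xi|\le\eta/2$.*

b. *Suppose that $\Phi_\eta(\nu)<\infty$ for all $\eta>0$. Then, in the reference model and for every $\eta>0$, no path estimator is shape-consistent for all continuous ξ with $|\ln\xi|\le\eta$.*

The criterion is explicit when $L$ is self-decomposable, that is, when $\nu(dz)=k(z)\,dz/|z|$ and $k$ is nonincreasing in $|z|$ on each half-line.

**Corollary 7.** *Let $L$ be self-decomposable, and consider the series*

$$\sum_\pm\sum_{j\ge0}\left(\sqrt{k(\pm2^{-j-1})}-\sqrt{k(\pm2^{-j})}\right)^2 .$$

*If it diverges, Theorem 6a applies for every η. If it converges, Proposition 4a applies.*

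### 3.5 Comparison of the two criteria

Assumption A2 depends only on the numbers of jumps, while $\Phi_\eta$ also sees the fine structure of ν. That structure cannot always be exploited without knowing it. Compton and Valiant (2025) prove a related obstruction to adaptive location estimation.

**Proposition 8.** *In the reference model, no single path estimator is shape-consistent for $\xi=1$ and $\xi=e^s$ under all Lévy measures with $\Phi_{1/7}(\nu)=\infty$.*

The coefficients used to prove Theorem 6b are continuous, but in general not Lipschitz. We do not characterise every individual known ν for which Lipschitz coefficients can be estimated. Theorem 5 and Corollary 7 do hold unchanged for Lipschitz coefficients, since their counterexamples are smooth.

## 4 Examples

**Example 1: positive index.** If $\int_{|z|<1}|z|^\beta\nu(dz)=\infty$ for some $\beta>0$, then (3) holds and Theorem 3 applies. The measure may be asymmetric, singular or lacunary. In particular, the shape of ξ in the nearly stable Model 3 of Schmisser (preprint) can be estimated without a growing horizon.

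**Example 2: logarithmic tails.** Let $N(z)\sim c\ln^\alpha(1/z)$ with $\alpha>0$. Then $\ell(m)-\ell(\kappa m)\sim(\kappa^{1/\alpha}-1)(m/c)^{1/\alpha}$, so A2 holds exactly when $\alpha\ge2$. For

$$\nu(dz)=z^{-1}\ln^{\alpha-1}(1/z)\,\mathbf 1_{0<z<1/e}\,dz$$

we have $f(v)=|v|^{(\alpha-1)/2}\mathbf 1_{v<-1}$, so μ is flat when $\alpha<2$. In this family, the shape of ξ can be estimated if and only if $\alpha\ge2$, whether or not ν is known.

**Example 3: gamma and variance gamma noises.** Here $k$ is bounded and monotone on each half-line, so the series of Corollary 7 converges. Estimation is impossible, in agreement with the known quasi-invariance.

**Example 4: a geometric lattice.** Let $\nu=\sum_{k\ge0}\delta_{2^{-k}}$. Assumption A2 fails. For $\eta<(\ln2)/2$, the blurred atoms have disjoint supports and each contributes $\Phi(\rho)>0$, so $\Phi_\eta(\nu)=\infty$. The coefficients $\xi=1$ and $\xi=2$ give jump measures that differ by a single atom. Some restriction on ξ is therefore needed in Theorem 6a.

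**Example 5: singularity is not sufficient.** Let $\nu=\sum_{k\ge1}k^{-1}\delta_{1/k}$. At an atom $z$ of ν, its mass is $z$, while its dilation by $c\ne1$ has mass 0 or $z/c$. All dilations are therefore at infinite Hellinger distance from each other. Distinct constant coefficients then give mutually singular laws (Newman (1973)).

Now let the density ρ be the square of a smooth function with small support. The density of $\mu*\rho$ is $g(v)=\sum_kk^{-1}\rho(v+\ln k)$, and $\sqrt g$ is locally Lipschitz. Comparing the sum with an integral gives $g=1+O(e^v)$ and $g'=O(e^v)$ as $v\to-\infty$. Hence $\Phi(\mu*\rho)<\infty$, and Theorem 6b applies. So the usual Hellinger criterion does not settle the nonparametric problem.

## 5 Proofs

### 5.1 Proof of Lemma 1

By localisation, we may assume that $b$, σ and $\xi(X_-)$ are bounded. Put $u=n^{-1/5}$. Since $N(u)\lesssim u^{-2}$, the probability that some sampling interval contains two jumps of $L$ larger than $u$ is at most $n(N(u)/n)^2\lesssim n^{-1/5}$.

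The difference $D_i-J_i$ is a drift term plus a martingale increment $M_i$. The drift term is $O(n^{-4/5})$, because $\int_{u<|z|\le1}|z|\nu(dz)\lesssim1/u$. The Burkholder–Davis–Gundy and Kunita inequalities (Applebaum (2009), Section 4.4) give

$$\mathbb E|M_i|^{14}\lesssim n^{-7}+n^{-1}\int_{|z|\le u}z^{14}\nu(dz)\lesssim n^{-17/5}.$$

Therefore $\mathbb P(\max_i|M_i|>n^{-1/6}/2)\lesssim n^{1+7/3-17/5}=n^{-1/15}$. □

### 5.2 Proof of Lemma 2

Fix $\varepsilon>0$. Almost surely, $X$ is càdlàg and continuous at 1. So $[0,1]$ splits into finitely many intervals of positive length, on each of which $X$ oscillates by at most ε. We call them pieces.

The windows have length at most $1/p$ and cover $(0,1-n^{-1/2}]$. For $p$ and $n$ large, each piece contains some $\overline{I_j}$ with $j\ge2$, and each sampling interval meets at most two pieces.

Any $x\in\mathcal R$ is within ε of all the values of $X$ on some piece. The minimum that defines $j(x)$ is thus at most ε. On a sampling interval, every value of $X$ is within ε of one of the two endpoint values. Hence $|X_t-x|\le2\varepsilon$ on $\overline{I_{j(x)}}$.

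As Λ is uniformly continuous on the compact set $\mathcal R$, we get $\sup_{x\in\mathcal R}|\Lambda^\pm_{j(x)}-\Lambda(x)|\to0$ in probability. Thus $\sup_{\mathcal R}|\ln\hat\xi_n-c_n-\Lambda|\to0$ in probability. □

### 5.3 Proof of Theorem 3

Let $Z_j(r)$ be the $\lceil r\rceil$-th largest of the $|\Delta L_t|$, $t\in I_j$.

**From increments to jumps.** Order statistics are monotone and 1-Lipschitz for the supremum norm. On the event of Lemma 1, with $e_n=(1+\max_{\mathcal R}\xi)n^{-1/6}$, we therefore have

$$e^{\Lambda_j^-}Z_j(r)-e_n\le Y_j(r)\le e^{\Lambda_j^+}Z_j(r)+e_n .$$

Since Λ is bounded on $\mathcal R$, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which, for all $p$, $j$ and $r$,

$$Y_j(r)\ge n^{-1/8}\ \Longrightarrow\ Z_j(r)\ge n^{-1/7}\ \Longrightarrow\ \Lambda_j^--n^{-1/50}\le\ln\frac{Y_j(r)}{Z_j(r)}\le\Lambda_j^++n^{-1/50}. \tag{6}$$

**Location of the order statistics.** Put $v_k=\ell(r_k/\tau)$ and $d_k=v_{k-1}-v_{k+2}$. Let $C_j(v)$ be the number of $t\in I_j$ with $\ln|\Delta L_t|\ge v$. By (2), $C_j(v_{k+1})$ is Poisson with mean at least $r_{k+1}$, and $C_j(v_k+)$ is Poisson with mean at most $r_k$. Chebyshev's inequality gives

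$$\mathbb P(C_j(v_{k+1})<r_k)+\mathbb P(C_j(v_k+)\ge r_{k+1})\le3p^2/r_k .$$

We sum over $k\ge0$ and $j\le p$, using $\sum_k1/r_k=(p+1)p^{-6}$. This yields an event $\mathcal A_p$ of probability at least $1-5p^{-2}$ on which

$$v_{k+1}\le\ln Z_j(r_k)\le v_{k-1}\qquad\text{for all }j\le p,\ k\ge1. \tag{7}$$

**Bound of the variance.** Let $H_k(c)$ be the proportion of the interval $[r_k,r_{k+1}]$ that lies below $c$. The function $H_k$ is $p/r_k$-Lipschitz. Set

$$B_{j,k}=v_{k+2}+\int_{v_{k+2}}^{v_{k-1}}H_k(C_j(v))\,dv .$$

We have $\ln Z_j(r)\ge v$ if and only if $C_j(v)\ge r$. By (7) and Fubini's theorem, on $\mathcal A_p$,

$$B_{j,k}=\frac p{r_k}\int_{r_k}^{r_{k+1}}\ln Z_j(r)\,dr. \tag{8}$$

The weights $w_k$ and the set $\mathcal K$ are $\mathscr F_\tau$-measurable. For $j\ge2$, the family $(B_{j,k})_k$ is independent of $\mathscr F_\tau$, and its law does not depend on $j$. So $\sum_{\mathcal K}w_kB_{j,k}$ has a conditional mean $c_{n,p}$ that does not depend on $j$.

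We use the Poincaré inequality for a Poisson process Π of intensity $m$ (Last and Penrose (2017), Theorem 18.7):

$$\operatorname{Var}F(\Pi)\le\mathbb E\int(F(\Pi+\delta_y)-F(\Pi))^2\,m(dy).$$

Adding a jump of logarithmic size $y$ changes $B_{j,k}$ by at most $(pd_k/r_k)\mathbf 1_{y>v_{k+2}}$. The set $\{y>v_{k+2}\}$ has intensity at most $r_{k+2}\le3r_k$. Consequently,

$$\operatorname{Var}\Big(\sum_{\mathcal K}w_kB_{j,k}\Big|\mathscr F_\tau\Big)\le3p^2\sum_{k,l\in\mathcal K}\frac{w_kd_k}{\sqrt{r_k}}\frac{w_ld_l}{\sqrt{r_l}}\Big(1+\frac1p\Big)^{-|k-l|/2}\le18p^3\sum_{\mathcal K}\frac{w_k^2d_k^2}{r_k}.$$

The last step holds because the row sums of the geometric kernel are at most $4(p+1)\le6p$.

On the $\mathscr F_\tau$-measurable event

$$\mathcal C_p=\{S_p\ge p^8\text{ and }\lambda_k\ge d_k\text{ for all }k\in\mathcal K\},$$

this bound is at most $18p^3/S_p\le18p^{-5}$. Hence the event

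$$\mathcal B_p=\mathcal C_p\cap\Big\{\max_{j\ge2}\Big|\sum_{\mathcal K}w_kB_{j,k}-c_{n,p}\Big|>1/p\Big\}$$

has probability at most $18p^{-2}$.

**Accuracy for every eligible $p$.** Fix an integer $P\ge2$ with $(1+1/P)^8\le\kappa$. Let $\mathcal G_{n,P}$ be the event on which:

- $\Omega_n$ holds;
- $\mathcal A_p\setminus\mathcal B_p$ holds for all $P\le p\le\sqrt n$;
- $\Lambda(X)$ oscillates by at most $1/2$ on $[0,1/P]$.

By the preceding bounds and right continuity at 0,

$$\lim_{P\to\infty}\liminf_{n\to\infty}\mathbb P(\mathcal G_{n,P})=1. \tag{9}$$

We work on this event, with $n$ large and $p\ge P$. For $k\in\mathcal K$, (6) and (7) applied to the first window give

$$d_k\le\lambda_k\le2+v_{k-3}-v_{k+4}. \tag{10}$$

Thus $S_p\ge p^8$ implies $\mathcal C_p$. Moreover, for $k\in\mathcal K$ and $r\le r_{k+1}$,

$$Z_j(r)\ge e^{v_{k+2}}\ge Z_1(r_{k+3})\ge n^{-1/7}.$$

So (6) applies to every order statistic used in (5). By (8), whenever $S_p\ge p^8$,

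$$\max_{j\ge2}\operatorname{dist}\big(A_j-c_{n,p},[\Lambda_j^-,\Lambda_j^+]\big)\le1/P+n^{-1/50}. \tag{11}$$

**Growth of $\hat p$.** Take $p=P$ and fix a large integer $k_1$. On $\mathcal G_{n,P}$, for $3\le k\le k_1$, (7) gives $\ln Z_1(r_{k+3})\ge\ell(2Pr_{k_1+4})$. This bound does not depend on $n$. By (6), all these $k$ belong to $\mathcal K$, outside an event whose probability tends to 0.

For $4\le k\le k_1$ and $m\in[r_{k-4}/\tau,r_{k-3}/\tau]$, we have $\ell(m)\ge v_{k-3}$ and $\ell(\kappa m)\le v_{k+4}$. By (10), $F_\kappa(m)\le4/\lambda_k^2$. This interval has length at most $2r_k$, so

$$S_P\ge\frac18\int_{2P^7}^{r_{k_1-3}}F_\kappa(m)\,dm .$$

By A2, we can choose $k_1$ so that the right-hand side exceeds $P^8$. Then $\hat p\ge P$, and (11) holds for $p=\hat p$. In view of (9), Lemma 2 concludes the proof. □

### 5.4 Proof of Proposition 4

We treat both parts together. For part b, we may assume $\eta\le1$. Choose probability measures $\rho_j$ on $[-2^{-j}\eta/10,\,2^{-j}\eta/10]$, $j\ge1$, such that each $\mu*\rho_j$ is flat. For part a, take $\eta=1$ and $\rho_j=\delta_0$. Put $\varepsilon_j=2^{-j}/100$.

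**Decomposition of μ.** We first write $\mu=\sum_{j\ge0}\mu_j$, with finite measures $\mu_j$, in such a way that $\mu_j*\rho_j$ has a density $g_j$ with

$$\sup_{|a|\le1}\big\|\sqrt{g_j(\cdot-a)}-\sqrt{g_j}\big\|_{L^2}\le\varepsilon_j,\qquad j\ge1. \tag{12}$$

Take $U_1\ge200$ and $U_{j+1}\ge2U_j$. Let $\alpha_j(v)$ increase linearly from 0 to $\pi/2$ as $-v$ goes from $U_j$ to $2U_j$, and be constant on either side. Set $\chi_0=\cos\alpha_1$ and $\chi_j=\sin\alpha_j\cos\alpha_{j+1}$. Then $\sum_j\chi_j^2=1$ and $|\chi_j'(v)|\le\pi/|v|$. For $j\ge1$, the function $\chi_j$ vanishes on $\{v\ge-U_j\}$. The measures $\mu_j=\chi_j^2\mu$ are finite.

Fix $j\ge1$, and let $f^2=(f_1+f_2)^2$ be the density of $\mu*\rho_j$. Hardy's inequality shows that $f_1/v$, and hence $f/v$, is square integrable on $\{v<-1\}$.

At almost every $v$, the density $g_j(v)$ lies between $f^2(v)$ times the minimum and $f^2(v)$ times the maximum of $\chi_j^2$ on $[v-1,v+1]$. Therefore

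$$|\sqrt{g_j}-\chi_jf|(v)\le2\pi\,\frac{f(v)}{|v|}\,\mathbf 1_{v\le1-U_j}.$$

The left-hand side of (12) is at most

$$2\|\sqrt{g_j}-\chi_jf\|_{L^2}+\|(\chi_jf_1)'\|_{L^2}+2\|\chi_jf_2\|_{L^2}.$$

This is bounded by a numerical constant times the $L^2$ norm of $|f_1'|+|f_1/v|+|f_2|$ on $\{v\le1-U_j\}$, whatever the value of $U_{j+1}$. Choosing the $U_j$ successively large enough gives (12).

The square integrability of $f/v$ also gives $\int_{v<-2}v^{-2}\mu(dv)<\infty$. So the jumps of $L$ are summable, and $L_t=\gamma t+\sum_{u\le t}\Delta L_u$ for some γ. By Girsanov's theorem, the bounded drift $\gamma\xi(X)$ amounts to an equivalent change of measure, which preserves convergence in probability. We may thus assume $\gamma=0$.

We realise the jumps of $L$ as the union of independent Poisson processes of intensities $dt\otimes\mu_j$. The index $j$ is called the *class* of the jump.

**A random coefficient.** For $\theta\in\{0,1\}$, let

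$$\Lambda=\theta\eta s+\sum_{j\ge1}\varphi_j,\qquad\varphi_j(x)=\sum_{c\in\mathbb Z}V_{j,c}\,\omega_j(x/h_j-c).$$

The $V_{j,c}$ are independent, with law $\rho_j$, and independent of $W$ and of the jumps. The continuous function $\omega_j$ takes values in $[0,1]$, vanishes outside $[0,1]$ and equals 1 on $[h_j,1-h_j]$. The widths $h_j<1/2$ are chosen below.

Thus $\varphi_j$ is constant on a *plateau* inside each *cell* of width $h_j$. The function Λ is continuous and $|\Lambda|\le\eta$. In part a, it is simply $\theta s$.

**Finitely many classes.** Discard class 0 and the classes above some $K$. For $1\le k\le K+1$, let $X^{(k)}$ start from 0, move as $W$ between jumps, and jump as follows at a point $(t,\pm,v)$ of class $j$:

- if $j<k$, by $\pm\exp(v+\Lambda(X^{(k)}_{t-}))$;
- if $j\ge k$, by $\pm\exp(v+V)$, where $V$ is a new independent variable of law $\rho_j$.

Then $X^{(K+1)}$ solves the truncated equation, while the law of $X^{(1)}$ does not depend on θ. We claim that the $h_k$ can be chosen, independently of $K$ and θ, so that the laws of the paths, averaged over Λ, satisfy

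$$d_{TV}(X^{(k+1)},X^{(k)})\le3\varepsilon_k. \tag{13}$$

We may assume that the mass $|\mu_k|$ is positive. Put $R=\Lambda-\varphi_k$. Define $\bar X$ like $X^{(k)}$, except that its jumps of class $k$ are $\pm\exp(v+V+R(\bar X_{t-}))$.

*Comparison of $\bar X$ with $X^{(k)}$.* Condition on all the $\varphi_j$, on $W$, on all jump times, and on the variables attached to the other classes. Both paths are then the same function of the signs and logarithmic sizes of their jumps of class $k$. Given the earlier ones, the next such pair has density $g_k/|\mu_k|$ for $X^{(k)}$. For $\bar X$ it has density $g_k(\cdot-a)/|\mu_k|$, with $|a|\le1$.

By (12), the Hellinger affinity of these two densities is at least $1-\varepsilon_k^2/(2|\mu_k|)$. If there are $M_k$ jumps of class $k$, the joint affinity is therefore at least $1-M_k\varepsilon_k^2/(2|\mu_k|)$. The conditional total variation distance is at most $\varepsilon_k(M_k/|\mu_k|)^{1/2}$. Since $\mathbb EM_k=|\mu_k|$, we get $d_{TV}(\bar X,X^{(k)})\le\varepsilon_k$.

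*Comparison of $\bar X$ with $X^{(k+1)}$.* Define $X^\circ$ like $X^{(k+1)}$, except that at each jump of class at most $k$, the value of $\varphi_k$ is replaced by a new variable of law $\rho_k$. Let $t_1<\dots<t_M$ be the times of these jumps, and $t_0=0$. Let $G$ be the event that the points $X^\circ_{t_i-}$ lie in distinct plateaus of $\varphi_k$.

Give each cell the new variable drawn at the first of these jumps that starts from it. Give the other cells independent values. Each starting point is determined before its variable is drawn. So the cell values are i.i.d. with law $\rho_k$, and independent of $R$, $W$ and the remaining jump data. With this version of $\varphi_k$, we have $X^{(k+1)}=X^\circ$ on $G$.

If only the jumps of class less than $k$ assign values to cells, the same construction gives $\bar X=X^\circ$ on $G$. Hence $d_{TV}(\bar X,X^{(k+1)})\le2\mathbb P(G^c)$.

Condition on the jump times, the jumps of higher classes, and the path up to $t_{i-1}$. Then $X^\circ_{t_i-}$ is Gaussian with variance $t_i-t_{i-1}$. It falls outside the plateaus, or in a cell already used, with probability at most

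$$2h_k+(M+2)\,h_k\,(t_i-t_{i-1})^{-1/2}.$$

This bound involves only the jump times of classes $1,\dots,k$. We sum it over $i$, truncate the sum at 1 and apply dominated convergence. For $h_k$ small enough, $\mathbb P(G^c)\le\varepsilon_k$, which proves (13).

Let $P_\theta^K$ be the law of $X^{(K+1)}$. By (13), it is within $0.03$ of the law of $X^{(1)}$. Moreover, $X^{(1)}_1$ is the sum of $W_1$ and an independent variable. Thus

$$d_{TV}(P_0^K,P_1^K)\le0.06,\qquad P_1^K(|X_1|<0.01)\le0.04. \tag{14}$$

**Passage to the limit.** Restore class 0. Let $X^K$ solve the equation with coefficient $\xi=e^\Lambda$ and the jumps of classes $0,\dots,K$. Enumerate all the jumps of $L$ as $(t_i,z_i)$. For $c$ in the compact space $[e^{-1},e]^{\mathbb N}$, put

$$X[c]_t=W_t+\sum_{t_i\le t}c_iz_i .$$

Since $\sum_i|z_i|<\infty$, the map $c\mapsto X[c]$ is continuous for the uniform norm. With $c_i^K=\xi(X^K_{t_i-})$, we have $\|X^K-X[c^K]\|_\infty\to0$ almost surely.

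By compactness (Jacod and Mémin (1981)), a subsequence of $c^K$ converges stably to some $c$ defined on an extension of the space. We use the same subsequence for both values of θ. Set $X=X[c]$. Then $X^K$ converges stably to $X$, and the continuity of ξ gives $c_i=\xi(X_{t_i-})$ almost surely.

For each $t$, the increments of $(W,L)$ after $t$ are independent of Λ and of the past of $(X^K,W,L)$, taken together. This property passes to the limit. So, conditionally on Λ, the process $X$ is almost surely a weak solution of the reference model.

Let $B$ be the event that there is no jump of class 0. It has positive probability. The law $P_\theta$ of $X$ given $B$ is the weak limit of $P^K_\theta$ along the subsequence. By lower semicontinuity, (14) also holds for $P_0$ and $P_1$.

**Conclusion.** Suppose that $\hat\xi_n$ is shape-consistent for all the coefficients considered. By dominated convergence, it remains so for the random coefficient, and also conditionally on $B$. Consider the test

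$$\hat\theta_n=\mathbf 1\{\ln\hat\xi_n(X_1)-\ln\hat\xi_n(0)>\eta/4\}.$$

If $\theta=0$, then $\Lambda(X_1)-\Lambda(0)\le\eta/5$. If $\theta=1$ and $|X_1|\ge0.01$, this difference is at least $3\eta/10$. Hence

$$\limsup_n\big[P_0(\hat\theta_n=1)+P_1(\hat\theta_n=0)\big]\le0.04. \tag{15}$$

By (14), this sum is at least $0.94$ for every $n$, a contradiction. □

### 5.5 Proof of Theorem 5

Assume (i), and let $\tilde\ell$ be the quantile function of a measure in $\mathcal T(\nu)$. Put $c=\kappa^{1/3}$. For large $m$, we have $\ell(cm)\le\tilde\ell(m)\le\ell(m/c)$. Hence

$$\tilde\ell(m)-\tilde\ell(cm)\le\ell(m/c)-\ell(\kappa m/c).$$

So this measure satisfies A2, and Theorem 3 gives (ii). Clearly, (ii) implies (iii).

Now suppose that (i) fails. By Proposition 4a, it is enough to find a measure in $\mathcal T(\nu)$ whose image on $E$ is flat.

Let $\kappa_i=1+1/i$. Choose increasing numbers $M_i\ge i^2$ such that $\int_{M_i}^\infty F_{\sqrt{\kappa_i}}\le2^{-i}$. Set $m_0=M_1$, and $m_{k+1}=\kappa_im_k$ when $M_i\le m_k<M_{i+1}$. Then $m_{k+1}/m_k\to1$ and $\delta_k:=m_{k+1}-m_k\to\infty$.

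Put $l_k=\ell(m_k)-\ell(m_{k+1})$. On $[m_k,\sqrt{\kappa_i}\,m_k]$, we have $F_{\sqrt{\kappa_i}}\ge(1+l_k)^{-2}$. This interval has length at least $\delta_k/3$. Therefore

$$\sum_k\frac{\delta_k}{(1+l_k)^2}\le3\sum_i2^{-i}<\infty .$$

In particular, $l_k\to\infty$. After removing finitely many terms and renumbering, all the $l_k$ are positive and $\sum_k\delta_k/l_k^2<\infty$.

Let $f=0$ above $\ell(m_0)$, and

$$f(v)=\sqrt{2\delta_k/l_k}\,\sin\frac{\pi(\ell(m_k)-v)}{l_k}\qquad\text{for }\ell(m_{k+1})\le v\le\ell(m_k).$$

Then $\int(f')^2=\pi^2\sum_k\delta_k/l_k^2<\infty$, so $f^2\,dv$ is flat. Its mass on the $k$-th interval is $\delta_k$.

Let $\tilde\nu$ be its image under $v\mapsto e^v$. For $\ell(m_{k+1})<v\le\ell(m_k)$, both $N(e^v)$ and $\tilde N(e^v)+m_0$ lie in $[m_k,m_{k+1}]$. Thus $\tilde N/N\to1$ at zero. It follows that $\tilde\nu$ is a Lévy measure and belongs to $\mathcal T(\nu)$. □

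### 5.6 Proof of Theorem 6

A measure with finite Φ is flat, so part b follows from Proposition 4b. We prove part a.

**Choice of a score.** We use the variational formula

$$\Phi(m)=\sup_{\psi\in C_c^\infty(E)}\int(2\psi'-\psi^2)\,dm .$$

It is proved for probability measures in Huber (1981, Section 4.4). That proof rests on the Riesz representation in $L^2(m)$ and needs only local finiteness.

The quantity $\int(2\psi'-\psi^2)\,d(\mu*\rho)$ is concave in ψ. It is affine and continuous in ρ, on the weakly compact convex set of probability measures on $[-\eta,\eta]$. By the minimax theorem of Fan (1953), the infimum and the supremum can be exchanged:

$$\infty=\Phi_\eta(\nu)=\sup_\psi\min_{|a|\le\eta}\int(2\psi'-\psi^2)(v+a)\,\mu(dv).$$

Fix an integer $p\ge\max(2,6/\eta)$ and put $\delta=1/p$. We can choose ψ so that the functions $G(a)=\int\psi(v+a)\mu(dv)$ and $V(a)=\int\psi^2(v+a)\mu(dv)$ satisfy

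$$2G'\ge p^5+V\quad\text{on }[-\eta,\eta]. \tag{16}$$

**Smoothing.** Let $q(x)=(\delta-|x|)_+/\delta^2$, and let $Q$ be its distribution function. On $[-\delta,\delta]$ we have $Q\ge\delta^2q^2/2$, and $\int_{-\delta}^\delta Q=\delta$.

Define $\tilde G$ and $\tilde V$ like $G$ and $V$, with $\tilde\psi=\psi*q$ in place of ψ. Then $\tilde G=G*q$ is strictly increasing on $[-\eta+\delta,\eta-\delta]$. By the Cauchy–Schwarz inequality,

$$\tilde V(a)\le2\delta\int q^2(x)V(a+x)\,dx .$$

For $|a|\le\eta/2$, (16) now gives

$$\tilde G(a+2\delta)-\tilde G(a)\ge\int_{-\delta}^{\delta}G'(a+x)Q(x)\,dx\ge\frac{\delta p^5}2+\frac\delta8\tilde V(a). \tag{17}$$

By symmetry, the same lower bound holds for $\tilde G(a)-\tilde G(a-2\delta)$.

**Bound of the martingale term.** Set $\Psi_p(y)=\tilde\psi(\operatorname{sign}y,\ln|y|)$, with $\Psi_p(0)=0$. On the window $I_j$, write

$$\sum_{t\in I_j}\Psi_p(\Delta X_t)=\int_{I_j}\tilde G(\Lambda(X_{t-}))\,dt+M_{j\tau}.$$

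Here $M$ is a martingale started at the left end of the window, with $d\langle M\rangle_t=\tilde V(\Lambda(X_{t-}))\,dt$.

Put $\Gamma_t=p^5\tau+\langle M\rangle_t$ and $M'=\int dM/\Gamma$. Then $\langle M'\rangle\le1/(p^5\tau)$. An integration by parts gives $|M_t|\le2\Gamma_t\sup_{u\le t}|M'_u|$. By Doob's inequality,

$$\mathbb P\big(|M_{j\tau}|\ge\delta\,\Gamma_{j\tau}/8\big)\le\frac{256}{\delta^2p^5\tau}\le\frac{512}{p^2}.$$

We combine this with (17), noting that $3\delta p^5\tau/8\ge1$. With probability at least $1-512/p$, for all $j$,

$$\tau\tilde G(\Lambda_j^--2\delta)+1\le\sum_{t\in I_j}\Psi_p(\Delta X_t)\le\tau\tilde G(\Lambda_j^++2\delta)-1. \tag{18}$$

**Discretisation.** The function $\Psi_p$ has a finite Lipschitz constant $K_p$ and vanishes on some interval $[-2u_p,2u_p]$. Let $p=p_n\le\sqrt n$ tend to infinity so slowly that, for large $n$,

$$e^\eta n^{-1/6}\le u_p,\qquad\text{and}\qquad K_p\,n^{-1/6}N(e^{-\eta}u_p)\to0 .$$

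This choice depends only on ν and η. Let $T_j$ be the sum of the $\Psi_p(D_i)$ over the window $I_j$. On the event of Lemma 1,

$$\max_j\Big|T_j-\sum_{t\in I_j}\Psi_p(\Delta X_t)\Big|\le K_p\,n^{-1/6}\,\#\{t\le1:|\Delta L_t|\ge e^{-\eta}u_p\}.$$

The right-hand side tends to 0 in probability.

Let $A_j$ minimise $|\tau\tilde G(a)-T_j|$ over $|a|\le\eta-\delta$. By (18) and the monotonicity of $\tilde G$, with probability tending to 1, we have $A_j\in[\Lambda_j^--2/p_n,\ \Lambda_j^++2/p_n]$ for all $j$. Lemma 2 applies with $c_n=0$. □

### 5.7 Proof of Corollary 7

The density of μ is $f^2$, where $f(\pm,v)=\sqrt{k(\pm e^v)}$ is nonincreasing in $v$ and square integrable on $\{v>0\}$.

Suppose that the series converges. Let $f_1$ interpolate $f$ linearly between the points $-j\ln2$, $j\ge0$, decrease linearly to 0 on $[0,1]$, and vanish afterwards. Then $f_1'\in L^2$, and $f-f_1\in L^2$ by monotonicity. So μ is flat.

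Conversely, suppose that $\Phi(\mu*\rho)<\infty$ for some ρ on $[-\eta,\eta]$. Let $F^2$ be the continuous density of $\mu*\rho$. By monotonicity, $F(v+2\eta)\le f(v)\le F(v-2\eta)$. Hence

$$0\le f(v-\ln2)-f(v)\le\int_{v-\ln2-2\eta}^{v+2\eta}|F'| .$$

Since $F'\in L^2$, the series converges by the Cauchy–Schwarz inequality. So divergence implies $\Phi_\eta(\nu)=\infty$ for every η. □

### 5.8 Proof of Proposition 8

Let the $\zeta_k$, $k\ge1$, be independent and uniform on $[k,k+1]$. Put $\nu_\zeta=\sum_kk^{-1}\delta_{\exp(-\zeta_k)}$, and let $L$ be the sum of its jumps.

Almost surely, the sum of the $1/k$ over the indices with $\zeta_k\in[k+1/3,k+2/3]$ is infinite. After convolution with any ρ on $[-1/7,1/7]$, the corresponding atoms stay separated from all the others, and each contributes $\Phi(\rho)/k$. So $\Phi_{1/7}(\nu_\zeta)=\infty$ almost surely.

The mean measure $\bar\nu=\mathbb E\nu_\zeta$ has logarithmic density $1/k$ on $[-k-1,-k]$. This measure is flat: take $f_1(v)=|v|^{-1/2}$ for $v\le-1$.

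Let $H$ be the event that no interval $[-k-1,-k]$ contains the logarithms of two jumps of $L$. Under $\bar\nu$, and under the mixture over ζ, the numbers of jumps in these intervals are independent Poisson variables with means $1/k$. On $H$, their positions are independent and uniform in both cases. So the two laws of $(W,L)$ coincide on $H$.

An estimator that is shape-consistent under almost every $\nu_\zeta$ would therefore be shape-consistent under $\bar\nu$ on the event $H$. Apply the proof of Proposition 4a to $\bar\nu$. On $B$, all the jumps of $L$ are smaller than $e^{-200}$, so

$$\mathbb P(H^c\mid B)\le\sum_{k\ge199}k^{-2}\le0.01 .$$

Then (15) holds with $0.06$ in place of $0.04$, which still contradicts (14). □

## References

Y. Aït-Sahalia and J. Jacod. Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.*, 37:2202–2244, 2009.

D. Applebaum. *Lévy processes and stochastic calculus*. Cambridge University Press, second edition, 2009.

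F. M. Bandi and T. H. Nguyen. On the functional estimation of jump-diffusion models. *J. Econometrics*, 116:293–328, 2003.

E. Bayraktar and E. Clément. Efficient estimation of jump parameters for stochastic differential equations driven by Lévy processes. arXiv:2509.04920, 2025.

D. Belomestny, S. Gugushvili, M. Schauer, and P. Spreij. Nonparametric Bayesian volatility estimation for gamma-driven stochastic differential equations. *Bernoulli*, 28, 2022. arXiv:2011.08321.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, 39:42–47, 1953.

P. J. Huber. *Robust statistics*. Wiley, 1981.

J. Jacod and J. Mémin. Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité. In *Séminaire de Probabilités XV*, pages 529–546. Springer, 1981.

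G. Last and M. Penrose. *Lectures on the Poisson process*. Cambridge University Press, 2017.

H. Masuda. Non-Gaussian quasi-likelihood estimation of SDE driven by locally stable Lévy process. *Stochastic Process. Appl.*, 129:1013–1059, 2019.

F. Mies. Estimation of state-dependent jump activity and drift for Markovian semimartingales. *J. Statist. Plann. Inference*, 210, 2021. arXiv:1811.06351.

C. M. Newman. On the orthogonality of independent increment processes. In *Topics in probability theory*, pages 93–111. Courant Institute, 1973.

J. Y. Park and B. Wang. Nonparametric estimation of jump diffusion models. *J. Econometrics*, 222:688–715, 2021.

M.-K. von Renesse, M. Yor, and L. Zambotti. Quasi-invariance properties of a class of subordinators. *Stochastic Process. Appl.*, 118, 2008. arXiv:0706.3010.

J. Sacks. An asymptotically efficient sequence of estimators of a location parameter. *Ann. Statist.*, 3:285–298, 1975.

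É. Schmisser. Non parametric estimation of the diffusion coefficients of a diffusion with jumps. *Stochastic Process. Appl.*, 129:5364–5405, 2019.

É. Schmisser. Non parametric estimation of the jump coefficient of a diffusion with jumps. Preprint, Université de Lille.

L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.*, 36:1107–1112, 1965.

N. Tsilevich, A. Vershik, and M. Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.*, 185:274–296, 2001.

Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
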